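# All limit laws of a unified test for mean vectors with large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The possible limit laws of the U-statistic behind the one- and multi-sample mean tests of Ahmad (2019) are determined. If the populations have finite variances and the smallest sample size $n$ tends to infinity, every subsequential limit of the standardized statistic is a quadratic Wiener–Poisson functional plus three explicit noise terms. The dimension $p$, the number of samples, the means and the covariance matrices are unrestricted. A converse is proved under the null hypothesis, for $p\to\infty$ and a fixed number of samples whose coordinates have bounded moments of order $q>2$ and average variance bounded away from zero. If $p/n^{2-4/q}\to0$, the limits are exactly the known normal plus weighted Chi-square laws. If this ratio has a finite positive limit, Lévy jumps enter. If it diverges, every null law of the general form occurs up to scale. Only in the first case can a test be valid throughout this model and keep the local power of the oracle test.

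**Keywords** High-dimensional inference · Behrens–Fisher problem · MANOVA · U-statistics · Poisson chaos

## 1 Introduction

Let $\mathbf X_{ik}=(X_{ik1},\dots,X_{ikp})'$, $k=1,\dots,n_i$, $i=1,\dots,g$, be $g$ independent samples of iid vectors with means $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i$. The null hypothesis $H_0$ is $\boldsymbol\mu_1=\mathbf 0$ if $g=1$, and $\boldsymbol\mu_1=\dots=\boldsymbol\mu_g$ otherwise. Limits are taken along sequences of models in which $n=\min_i n_i\to\infty$.

Ahmad (2019, Theorems 5, 13 and 17) introduces a statistic $T_g$ for this problem and states that it is asymptotically normal. The main assumptions are bounded fourth moments of the coordinates, $\mathrm{tr}(\boldsymbol\Sigma_i)\asymp p$ and $p=O(n)$. They are attractive because they leave the dependence between coordinates free, but they do not imply normality (Remark 4). Our aim is to find the true set of limits, both under these assumptions and without them.

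Normal limits were obtained under factor models and trace conditions by Bai and Saranadasa (1996), Chen and Qin (2010) and Hu et al. (2017). Approximation by Gaussian quadratic forms is studied in Xu et al. (2014), Huang et al. (2023) and Cai and Hu (2026). The closest result is that of Wang and Xu (2022). They find all two-sample limits when the fourth moments of all projections are comparable to their squared variances.

Outside the Gaussian setting, Dabrowski et al. (2002) obtain Poisson limits of U-statistics. Bhattacharya et al. (2021, 2022) describe the limits of scalar quadratic forms indexed by graphs. We borrow their idea of separating vertices by degree. The shape of our noise terms parallels Kallenberg's (1990) representation of exchangeable random measures.

We give a classification that needs only finite variances (Theorem 6), and we identify which limits occur at each growth rate of $p$ (Theorem 7). The proof writes the statistic as a double Poisson integral and separates its leading eigendirections. An integration by parts then splits the remainder into conditionally independent pieces.

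Section 2 describes the limits for one and two samples. Section 3 contains the general results and their consequences for testing. Auxiliary results and proofs are in the Appendix.

## 2 The one- and two-sample tests

### 2.1 The one-sample case

Let $\widehat{\boldsymbol\Sigma}_i$ be the unbiased sample covariance matrices, and put
$$U_{n_i}=\frac{\sum_{k\ne l}\mathbf X_{ik}'\mathbf X_{il}}{n_i(n_i-1)},\qquad U_{n_in_j}=\overline{\mathbf X}_i'\overline{\mathbf X}_j,\qquad Q_1=\sum_{i=1}^g\frac{\mathrm{tr}(\widehat{\boldsymbol\Sigma}_i)}{n_i}.$$
For $g=1$ the statistic is $T_1=1+Q_0/Q_1$, with $Q_0=U_{n_1}$.

To describe its limits, let $\xi_1,\xi_2,\dots$ be the points of a Poisson process on $(0,1)$ with $\sigma$-finite intensity $m$. Write $I_1(\phi)$ for the compensated sum $\sum_j\phi(\xi_j)-\int\phi\,dm$, defined in mean square for $\phi\in L^2(m)$. There are four ingredients.

1. Functions $\phi_s\in L^2(m)$ and a centered Gaussian sequence $G_s$, $s\ge0$. They define
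$$L_s=G_s+I_1(\phi_s),\qquad [L_s]=\mathrm{Var}(G_s)+\sum_j\phi_s(\xi_j)^2,\qquad C_{st}=\mathrm{Cov}(L_s,L_t).$$
2. Iid uniform variables $\eta_{jk}$, and a function $h(\xi,\xi',\eta)$, symmetric in $\xi,\xi'$, with $\int_0^1h\,d\eta=0$.
3. A measurable family of centered infinitely divisible laws $\rho_\xi$, and variables $Y_j$ with conditional laws $\rho_{\xi_j}$.
4. A centered infinitely divisible variable $J$.

The sequence $(G_s)$, the $\eta_{jk}$ and $J$ are independent of each other and of the points. Given all of these, the $Y_j$ are independent. Define
$$W=L_0+\sum_{s\ge1}\big(L_s^2-[L_s]\big)+\sum_{j<k}h(\xi_j,\xi_k,\eta_{jk})+\sum_jY_j+J.\tag{1}$$
The five terms are uncorrelated, and
$$\mathrm{Var}(W)=C_{00}+2\sum_{s,t\ge1}C_{st}^2+\frac12\iiint h^2\,d\eta\,dm\,dm+\int\mathrm{Var}(\rho_\xi)\,m(d\xi)+\mathrm{Var}(J).\tag{2}$$
We require (2) to be finite. Then (1) is the mean square limit of its restrictions to finitely many $s$ and to sets of finite $m$-measure.

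Two subfamilies will be needed. With $z_0,z_1,\dots$ iid $N(0,1)$ and independent of the above, they are
$$\sigma z_0+\sum_{s\ge1}\big(L_s^2-[L_s]\big)\tag{3}$$
and
$$\sigma z_0+\sum_{s\ge1}\lambda_s(z_s^2-1),\qquad\lambda_s\ge0,\quad\sigma^2+2\sum_s\lambda_s^2=1.\tag{4}$$
We write $\|\phi\|^2=\sum_{s\ge1}\phi_s^2$.

The following assumptions are used only where mentioned. They are stated for all $g$, with constants that do not change along the sequence of models.

**Assumption 1** For a fixed $q>2$, $E|X_{iks}-\mu_{is}|^q\le\gamma<\infty$ for all $i,s$.

**Assumption 2** $\mathrm{tr}(\boldsymbol\Sigma_i)\ge\nu_0p$ for all $i$, where $\nu_0>0$.

For $q=4$ they follow from Assumptions 8 and 9 of Ahmad (2019).

**Theorem 3** *Let $g=1$, let $H_0$ hold, and let $\boldsymbol\Sigma_1$ be finite and nonzero. As $n\to\infty$, with $p$ arbitrary, every subsequential limit of $Q_0/\sqrt{\mathrm{Var}(Q_0)}$ has the form (1), with $L_0=0$ and $\mathrm{Var}(W)\le1$. Under Assumptions 1 and 2, $E(Q_1)(T_1-1)/\sqrt{\mathrm{Var}(Q_0)}$ has the same limits.*

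This is a special case of Theorem 6.

**Remark 4** The following examples show how non-normal limits arise. Here $\boldsymbol\epsilon\sim N_p(\mathbf 0,\mathbf I)$ and $b\sim\mathrm{Bernoulli}(1/n)$ are independent, and $N\sim\mathrm{Poisson}(1)$.

- For normal data with $\boldsymbol\Sigma_1=\mathbf I+\mathbf 1\mathbf 1'$ and $p=n$, $T_1$ converges to $(1+\chi_1^2)/2$.
- For $\mathbf X=\boldsymbol\epsilon+n^{1/4}(b-1/n)\mathbf 1$ and $p=n$, the standardized limit is $z_0/\sqrt2+\{(N-1)^2-N\}/2$. It is of the form (3) but not (4).
- For $\mathbf X=b\boldsymbol\epsilon$ and $p\to\infty$, the limit is $\sqrt{N(N-1)}\,z_0$. This is an $h$-term.
- If $\mathbf X$ is uniform on the signed vectors of an orthonormal basis and $p\sim n^2/2$, the limit is a sum of $N$ random signs. This is a $J$-term.

The first two examples satisfy all assumptions of Ahmad (2019). The proof there uses that the largest normalized eigenvalue is negligible, which those assumptions do not ensure.

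### 2.2 The two-sample case

For $g=2$, $T_2=1+Q_0/Q_1$, where $Q_0=U_{n_1}+U_{n_2}-2U_{n_1n_2}$ is the statistic of Chen and Qin (2010). By Theorem 6, the conclusions of Theorem 3 hold for it too, with no condition on $n_1/n_2$.

**Remark 5** Wang and Xu (2022) assume that the centered observations satisfy $E(\mathbf Y'\mathbf B\mathbf Y)^2\le C\{E(\mathbf Y'\mathbf B\mathbf Y)\}^2$ for all positive semidefinite $\mathbf B$. They show that the null limits are then the laws (4), for any $p$, and they also allow unequal distributions within a sample. For iid samples, (1) describes what remains when their moment condition is removed.

## 3 Multi-sample test: one-way MANOVA

For $g\ge2$,
$$T_g=(g-1)+\frac{Q_0}{Q_1},\qquad Q_0=(g-1)\sum_iU_{n_i}-2\sum_{i<j}U_{n_in_j}.$$
Let $\mathbf c_i=\sqrt g(\mathbf e_i-\mathbf 1/g)\in\mathbb R^g$, where $\mathbf e_i$ are the unit vectors. For $g=1$ let $\mathbf c_1=1$. Put
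$$\mathbf Z_{ik}=\frac{\mathbf c_i\otimes(\mathbf X_{ik}-\boldsymbol\mu_i)}{n_i},\qquad\boldsymbol\theta=\sum_i\mathbf c_i\otimes\boldsymbol\mu_i,\qquad\boldsymbol\Omega_i=\frac{\mathbf c_i\mathbf c_i'\otimes\boldsymbol\Sigma_i}{n_i},\qquad\boldsymbol\Omega=\sum_i\boldsymbol\Omega_i.$$
For every $g\ge1$,
$$Q_0=\|\boldsymbol\theta\|^2+2\sum_{i,k}\boldsymbol\theta'\mathbf Z_{ik}+\sum_{(i,k)\ne(j,l)}w_{ij}\mathbf Z_{ik}'\mathbf Z_{jl},\tag{5}$$
where $w_{ii}=n_i/(n_i-1)$ and $w_{ij}=1$ for $i\ne j$. Hence $E(Q_0)=\|\boldsymbol\theta\|^2$ and $\mathrm{Var}(Q_0)=\tau^2\{1+O(1/n)\}$, where
$$\tau^2=\tau_0^2+4\boldsymbol\theta'\boldsymbol\Omega\boldsymbol\theta,\qquad\tau_0^2=2\,\mathrm{tr}(\boldsymbol\Omega^2).$$

The moments of the ratio $T_g$ need not exist, so we standardize it with those of $Q_0$ and $Q_1$. Define
$$\widetilde T_g=\frac{E(Q_1)}{\tau}\big(T_g-\|\mathbf c_1\|^2\big),\qquad\beta=\tau^{-q/2}\sum_in_iE\|\mathbf Z_{i1}\|^q.$$
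Let $\lambda_{n1}\ge\lambda_{n2}\ge\dots$ be the eigenvalues of $\boldsymbol\Omega/\tau$, followed by zeros.

**Theorem 6** *Let the populations have finite variances, with $\tau>0$ and $n\to\infty$. The quantities $p$, $g$, $\boldsymbol\mu_i$ and $n_i/n$ may vary arbitrarily.*

*(a) Every subsequence has a further subsequence along which $\lambda_{ns}\to\lambda_s$ for all $s$ and*
$$(Q_0-\|\boldsymbol\theta\|^2)/\tau\xrightarrow{\mathcal D}W,$$
*with $W$ as in (1) and $\mathrm{Var}(W)\le1$. Under $H_0$, $L_0=0$.*

*(b) If $H_0$ holds and $\beta=O(1)$ for a fixed $q>2$, then $W$ has the form (3), with $(C_{st})_{s,t\ge1}=\mathrm{diag}(\lambda_s)$, $\sigma^2=1-2\sum_s\lambda_s^2$ and $\int\|\phi\|^q\,dm<\infty$.*

*(c) If moreover $\beta\to0$, then $W$ is given by (4).*

*(d) Under Assumptions 1 and 2, $\widetilde T_g=(Q_0/\tau)\{1+o_P(1)\}$.*

The next theorem shows that none of the families can be reduced, apart from scale in (1).

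**Theorem 7** *Fix $g\ge1$, $q>2$, and sequences $p,n_1,\dots,n_g\to\infty$ such that*
$$\kappa_n=p/n^{2-4/q}\to\kappa\in[0,\infty].$$
*Let $\mathcal L$ be the set of subsequential limit laws of $\widetilde T_g$, over all sequences of null models satisfying Assumptions 1 and 2 for some $\gamma,\nu_0$.*

*(i) If $\kappa=0$, then $\mathcal L$ consists exactly of the laws (4).*

*(ii) If $0<\kappa<\infty$, then $\mathcal L$ consists exactly of the laws (4) and of those laws (3) that have variance one, $\sigma>0$ and $\int\|\phi\|^q\,dm<\infty$.*

*(iii) If $\kappa=\infty$, every member of $\mathcal L$ is a law (1) with $L_0=0$ and variance at most $1$. Every such law with variance at most $1/5$ belongs to $\mathcal L$.*

The setting of Ahmad (2019) is $q=4$ and $\kappa=\lim p/n<\infty$. So (i) and (ii) list all null limits in that setting. The condition missing for normality is the following.

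**Corollary 8** *Let $H_0$ and Assumptions 1 and 2 hold with $q=4$. Let $n\to\infty$ and $p=O(n)$, with $g$ arbitrary. Then $\widetilde T_g\xrightarrow{\mathcal D}N(0,1)$ if and only if $\lambda_{\max}(\boldsymbol\Omega)^2/\mathrm{tr}(\boldsymbol\Omega^2)\to0$.*

**Power of $T_g$** Suppose Assumptions 1 and 2 hold and $\|\boldsymbol\theta\|^2/\tau\to\delta$. By Theorem 6, the limits of $\widetilde T_g$ are of the form $\delta+W$ if $\delta<\infty$, and $\widetilde T_g$ diverges if $\delta=\infty$. As a benchmark, take $g$ fixed and $p\to\infty$, label a smallest sample as the first, and consider
$$\mathbf X_{1k}\sim N_p(a_n\mathbf 1,\mathbf I),\qquad\mathbf X_{ik}\sim N_p(\mathbf 0,\mathbf I)\ \ (i>1),\qquad\|\boldsymbol\theta\|^2/\tau_0\to\delta<\infty.\tag{6}$$
Let $t_\alpha$ be the upper $\alpha$ quantile of $Q_0$ computed from the centered observations. The oracle test $Q_0>t_\alpha$ has limiting power $\Phi\{\delta-\Phi^{-1}(1-\alpha)\}$ against (6).

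To estimate $t_\alpha$, we apply the randomization of Wang and Xu (2022) to $g$ samples. Multiply the vectors $(\mathbf X_{i,2k}-\mathbf X_{i,2k-1})/2$, $k\le n_i/2$, by independent random signs. Let $Q_0^*$ be $Q_0$ computed from the result, and let $\widehat t_\alpha$ be its upper $\alpha$ quantile given the data.

**Theorem 9** *Consider the setting of Theorem 7, with $0<\alpha<1$.*

*(a) If $\kappa=0$ and Assumptions 1 and 2 hold, then $(\widehat t_\alpha-t_\alpha)/\tau_0\to0$ in probability, whatever the means. Under $H_0$, $P(Q_0>\widehat t_\alpha)\to\alpha$.*

*(b) Let $\kappa>0$. Suppose a test has asymptotic level $\alpha$ along every sequence of null models satisfying Assumptions 1 and 2 for some $\gamma,\nu_0$. Then the upper limit of its power against (6) is at most $\alpha$, for every finite $\delta$.*

## 4 Discussion and remarks

With four bounded moments and free dependence between coordinates, $p\asymp n$ is the critical growth rate. Below it, the null limit is determined by the spectrum of $\boldsymbol\Omega$ and can be estimated. At that rate, a few large observations can enter the limit. No change of critical value or of statistic then gives both validity and the oracle's local power. Above it, bounded moments no longer restrict the shape of the limit.

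Three questions remain. Theorem 7(iii) does not decide which laws with variance between $1/5$ and $1$ occur. The converse statements concern only the null hypothesis and fixed $g$. Finally, we give no rates of convergence.

## A Some miscellaneous results

### A.1 Poisson integrals and exchangeable arrays

Let $\Pi$ be a Poisson process with intensity $m$, and let $I_1,I_2$ be its compensated single and double integrals. We use the following facts (Last and Penrose 2017, Chs. 12, 18). For square integrable $f$ and symmetric square integrable $k$, the variables $I_1(f)$ and $I_2(k)$ are centered and uncorrelated, with variances $\|f\|^2$ and $2\|k\|^2$. Also,
$$I_2(f\otimes f)=I_1(f)^2-\sum_{x\in\Pi}f(x)^2,\qquad Ee^{iI_1(f)}=\exp\int\chi(f)\,dm,$$
where $\chi(v)=e^{iv}-1-iv$. Let $D_x$ denote the increment caused by adding the point $x$. Then $D_xI_1(f)=f(x)$ and $D_xI_2(k)=2I_1(k(x,\cdot))$. For bounded $F$,
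$$E\{I_2(k)F\}=\iint k(x,y)\,E(D_xD_yF)\,m(dx)\,m(dy).\tag{7}$$
We identify a kernel with its integral operator on $L^2(m)$.

We also use the Aldous–Hoover theorem (Kallenberg 2005, Ch. 7). Consider random vertex marks $a_j$ and edge marks $r_{jk}=r_{kj}$, $j\ne k\in\mathbb N$, in Polish spaces. Suppose their joint law is invariant under permutations of $\mathbb N$, and subarrays on disjoint index sets are independent. Then the array is distributed as $a(\xi_j)$, $h(\xi_j,\xi_k,\eta_{jk})$. Here the $\xi_j$ and $\eta_{jk}=\eta_{kj}$ are iid uniform, and $a,h$ are measurable, with $h$ symmetric in its first two arguments.

### A.2 Two lemmas

Let $A,B$ be disjoint sets with $1\le m(A)=M<\infty$. Let the symmetric kernel $r$ and the function $d\ge0$ satisfy
$$\int r(x,y)^2m(dy)\le4d(x),\qquad\int d\,dm\le1,\qquad\|r\|_{\rm op}\le2\varepsilon,\qquad d\le\varepsilon^2\text{ on }B.\tag{8}$$
Put
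$$Y(x)=I_1\{r(x,\cdot)1_B\},\qquad J_B=\tfrac12I_2(r1_{B\times B}),\qquad\psi(t)=\tfrac12\iint_{B\times B}\chi(tr)\,dm\,dm.$$

**Lemma 10** *Let $x_1,\dots,x_k$ be iid with law $m|_A/M$ and independent of $\Pi$, and let $E_x$ denote expectation given these points. If $f\in L^2(m)$ vanishes outside $B$, then*
$$E\Big|E_xe^{i\{I_1(f)+\sum_jt_jY(x_j)+tJ_B\}}-e^{\psi(t)}\,Ee^{iI_1(f)}\prod_jE_xe^{it_jY(x_j)}\Big|\le C\varepsilon.$$
*The constant $C$ depends only on $k,t,t_1,\dots,t_k$ and an upper bound for $\|f\|$.*

*Proof* Put $b_j=t_jr(x_j,\cdot)1_B$ and $b=f+\sum_jb_j$. By (8), $E\|b_j\|^2\le4t_j^2$.

We first remove $J_B$, using a differential equation as in Tikhomirov (1980). Let $F=\exp\{iI_1(b)+itJ_B\}$, $\varphi(t)=E_xF$ and $\Delta_y=b(y)+tY(y)$. For $y,y'\in B$,
$$D_yD_{y'}F=F\big\{(e^{i\Delta_y}-1)(e^{i\Delta_{y'}}-1)+e^{i\Delta_y+i\Delta_{y'}}(e^{itr(y,y')}-1)\big\}.$$
By (7), $\varphi'(t)=\frac i2\iint_{B\times B}r\,E_x(D_yD_{y'}F)\,dm\,dm$. Let
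$$S=\int_BE_x\Delta_y^2\,m(dy)\le2\|b\|^2+8t^2.$$
The first product in the braces contributes at most $\|r\|_{\rm op}S/2\le\varepsilon S$. In the second, replacing $e^{i\Delta_y+i\Delta_{y'}}$ by $1$ costs at most
$$4|t|\int_Bd(y)E_x|\Delta_y|\,m(dy)\le4|t|\varepsilon\sqrt S,$$
because $\int_Bd^2\,dm\le\varepsilon^2$. Thus $|\varphi'-\psi'\varphi|\le C\varepsilon(1+\|b\|^2)$ on bounded intervals. Since $|\psi(t)|\le t^2$, integrating $(\varphi e^{-\psi})'$ gives
$$|\varphi(t)-\varphi(0)e^{\psi(t)}|\le C\varepsilon(1+\|b\|^2).$$

It remains to factorize $\varphi(0)=\exp\int\chi(b)\,dm$. Let $a=f+b_1+\dots+b_{j-1}$, which does not depend on $x_j$. Then
$$\chi(a+b_j)-\chi(a)-\chi(b_j)=(e^{ia}-1)\{ib_j+\chi(b_j)\}.$$
Averaging over $x_j$, the integral $\int(e^{ia}-1)b_j\,dm$ has mean square at most $t_j^2\|r\|_{\rm op}^2\|a\|^2$. The integral $\int(e^{ia}-1)\chi(b_j)\,dm$ has mean modulus at most $2t_j^2\int_B|a|d\,dm\le2t_j^2\varepsilon\|a\|$. Sum over $j$. All exponents have nonpositive real part, so the same bound holds for the exponentials. ∎

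**Lemma 11** *Let $\boldsymbol\zeta$ be a random vector in $\mathbb R^K$ with $0<E\|\boldsymbol\zeta\|^q<\infty$, and let $p\ge2^{K+1}$. There is a $p\times K$ matrix $\mathbf O$ with $\mathbf O'\mathbf O=\mathbf I$ and*
$$\max_sE|(\mathbf O\boldsymbol\zeta)_s|^q\le C_q\,p^{-q/2}E\|\boldsymbol\zeta\|^q.$$

*Proof* For $\mathbf e\in\{-1,1\}^K$ let $v_{\mathbf e}=(E|\mathbf e'\boldsymbol\zeta|^q)^{2/q}$, and let $v=\sum_{\mathbf e}v_{\mathbf e}$. Use the row $\mathbf e'/\sqrt{2^Kp_{\mathbf e}}$ exactly $p_{\mathbf e}=1+\lfloor pv_{\mathbf e}/(2v)\rfloor$ times, and complete with zero rows. Then $\mathbf O'\mathbf O=\mathbf I$, and $(E|(\mathbf O\boldsymbol\zeta)_s|^q)^{2/q}\le2v/(2^Kp)$. The inequalities of Jensen and Khintchine give $v/2^K\le C_q(E\|\boldsymbol\zeta\|^q)^{2/q}$. ∎

## B Main proofs

### B.1 Proof of Theorem 6

*Step 1: Poisson sample sizes.* Extend each sample to an infinite iid sequence. In (5), replace $w_{ij}$ by $1$ and let $k$ run up to $N_i$, where the $N_i\sim\mathrm{Poisson}(n_i)$ are independent of each other and of the data.

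Given the $N_i$, terms belonging to different unordered pairs or single observations are orthogonal. For samples $i,j$, the expected number of pairs added or removed is $O(n_in_j/\sqrt n)$, and each has second moment $\mathrm{tr}(\boldsymbol\Omega_i\boldsymbol\Omega_j)/(n_in_j)$. The linear terms are treated in the same way. The total change therefore has mean square $O(\tau^2/\sqrt n)$.

The vectors $\mathbf Z_{ik}/\sqrt\tau$, $k\le N_i$, form a Poisson process $\Pi$ whose intensity $m_n$ is finite and has mean zero. Let $f_s(x)$, $s\ge1$, be the coordinates of $x$ in an eigenbasis of $\boldsymbol\Omega$, and let $f_0(x)=2\boldsymbol\theta'x/\sqrt\tau$. It suffices to study
$$W_n=I_1(f_0)+\sum_{s\ge1}I_2(f_s\otimes f_s).$$
Here $EW_n^2=1$, and $\int f_sf_t\,dm_n=\lambda_{ns}1_{\{s=t\}}$ for $s,t\ge1$.

*Step 2: truncation.* Define the degree $d=f_0^2+\sum_{s\ge1}\lambda_{ns}f_s^2$, so that $\int d\,dm_n\le1$. Give each point the rank
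$$u=m_n\{d>d(x)\}+V\,m_n\{d=d(x)\},$$
where $V$ is an independent uniform mark. Add dummy points, with all $f_s=0$, at ranks above the total mass. Keeping the notation $m_n$, the rank now has Lebesgue intensity on $(0,\infty)$. Markov's inequality gives $d\le1/u$.

Pass to a subsequence on which $\lambda_{ns}\to\lambda_s$ for all $s$, and $\int_{u\le M}d\,dm_n$ converges for all integers $M$. If $K_n\to\infty$ slowly enough, then
$$\lim_{M\to\infty}\limsup_n\Big\{\sum_{M<s\le K_n}\lambda_{ns}^2+\int_{M<u\le K_n}d\,dm_n\Big\}=0.\tag{9}$$
Put
$$A=\{u\le M\},\qquad B=\{u>K_n\},\qquad r=2\sum_{s>K_n}f_s\otimes f_s.$$
Since $\|r\|_{\rm op}=2\lambda_{n,K_n+1}$, condition (8) holds with $\varepsilon=K_n^{-1/2}$.

Obtain $W_{n,M}$ from $W_n$ by deleting the coordinates $M<s\le K_n$ and restricting all functions to $A\cup B$. By the isometries, $EW_{n,M}^2\le1$, and $E(W_n-W_{n,M})^2$ is at most a constant times the expression in braces in (9).

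Every compensator over $A$ in $I_2(r1_{(A\cup B)^2})$ is negligible, because the function $\int_Ar(\cdot,y)\,m_n(dy)$ has norm at most $2\varepsilon\sqrt M$. With $L_{ns}=I_1(f_s1_A)+I_1(f_s1_B)$, we obtain
$$\begin{aligned}W_{n,M}={}&L_{n0}+\sum_{s=1}^M\Big(L_{ns}^2-\sum_{x\in\Pi\cap(A\cup B)}f_s(x)^2\Big)\\&+\sum_{\{x,y\}\subset\Pi\cap A}r(x,y)+\sum_{x\in\Pi\cap A}Y(x)+J_B+o_P(1).\end{aligned}\tag{10}$$

*Step 3: the points in $B$.* If $s=0$ or $\lambda_s>0$, then $\sup_B|f_s|\to0$, because $d\le1/K_n$ on $B$. For the other $s$, $\int f_s^2\,dm_n\to0$. Along a further subsequence, all integrals $\int_Bf_sf_t\,dm_n$ converge. The variables $I_1(f_s1_B)$ then converge jointly to a centered Gaussian sequence $(G_s)$, and $\sum_{\Pi\cap B}f_s^2\to\mathrm{Var}(G_s)$ in probability.

The laws with characteristic functions $e^{\psi}$ are centered and infinitely divisible, with bounded variances. We may assume that they converge to the law of a centered infinitely divisible $J$.

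*Step 4: the points of bounded rank.* Let $\rho_n(x)$ be the law of $Y(x)$. It is centered and infinitely divisible, with variance $v_n(x)\le4d(x)$. Draw $x_1,x_2,\dots$ iid from the probability measure $e^{-u}m_n(dx)$. Give vertex $j$ the mark $(u,v_n,\rho_n,f_0,f_1,\dots)(x_j)$, and edge $jk$ the mark $r(x_j,x_k)$.

These arrays are tight, since $Ev_n$, $Ef_s^2$ and $Er^2$ are bounded. Pass to a subsequence on which they converge in law. The limit satisfies the hypotheses of the Aldous–Hoover theorem. Denote its vertex mark by $(u(\xi),v(\xi),\rho_\xi,\phi_0(\xi),\phi_1(\xi),\dots)$ and its edge function by $h$. The pairs $(v,\rho)$ with $\rho$ centered, infinitely divisible and of variance at most $v$ form a closed set. Hence $\rho_\xi$ has these properties.

We check that $h$ is centered. Let $\pi$ be truncation to $[-R,R]$, and let a bar denote integration over $\eta$. Conditioning on $x_3,x_4$ shows that
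$$E\big\{r(x_1,x_2)\,\pi(r(x_2,x_3))\,\pi(r(x_3,x_4))\,\pi(r(x_4,x_1))\big\}=O(\|r\|_{\rm op})\to0.$$
The integrand is bounded in $L^2$, so in the limit $\mathrm{tr}\{\bar h\,(\overline{\pi(h)})^3\}=0$ on $L^2(0,1)$. As $R\to\infty$, $\overline{\pi(h)}\to\bar h$ in Hilbert–Schmidt norm. Thus $\mathrm{tr}(\bar h^4)=0$, and $\bar h=0$.

Put $m(d\xi)=e^{u(\xi)}d\xi$ and reweight the arrays by $\prod_{j\le k}e^{u_j}1_{\{u_j\le M\}}$. This shows that the marks of $k$ iid points from $m_n|_A/M$ converge jointly to those of $k$ iid points from $m|_{\{u\le M\}}/M$. By uniform integrability, $\int_Af_s\,dm_n\to\int_{u\le M}\phi_s\,dm$.

*Step 5: part (a).* The number of points in $A$ is Poisson($M$) for every $n$, and these points are independent of $\Pi\cap B$. Condition on their number and apply Lemma 10, with $f$ a linear combination of the $f_s1_B$. Together with Steps 3 and 4, this gives joint convergence of all variables in (10), with the independence required in Sect. 2.1. Hence $W_{n,M}$ converges in law to $W^{(M)}$, the restriction of (1) to $s\le M$ and $u(\xi)\le M$.

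By Fatou's lemma, each term of $W^{(M)}$ is square integrable and $E(W^{(M)})^2\le1$. Expression (2) for $W^{(M)}$ increases with $M$ to that for $W$. So (2) is at most $1$, and $W^{(M)}\to W$ in mean square. With (9), this gives $W_n\xrightarrow{\mathcal D}W$. Under $H_0$ we have $f_0=0$, so $L_0=0$.

*Parts (b) and (c).* Write $|x|^2=\sum_{s\ge1}f_s(x)^2$. Then $\int|x|^q\,dm_n=\beta$ and $\int r(x,y)^2m_n(dy)\le4\varepsilon|x|^2$. For fixed $M$ and $a>0$, it follows that
$$\iint_{x\in A}r^2\le4\varepsilon(M+\beta)\to0,\qquad\iint_{|x|>a}r^2\le4\varepsilon a^{2-q}\beta\to0.$$
The first relation gives $h=0$ and $Y_j=0$. With (9), it also gives $\frac12\iint_{B\times B}r^2\to1-2\sum_s\lambda_s^2=\sigma^2$. Since $|r(x,y)|\le2|x||y|$, the second relation is Lindeberg's condition for $\psi$. So $J\sim N(0,\sigma^2)$.

If $\lambda_s=0$, then $L_s=0$. If $\lambda_s,\lambda_t>0$, split $\int f_sf_t\,dm_n$ over $A$, $B$ and the remaining ranks. The first part converges to $\int_{u\le M}\phi_s\phi_t\,dm$, because $q>2$. The second converges to $\mathrm{Cov}(G_s,G_t)$. The third is negligible as $M\to\infty$, by (9) and $f_s^2\le d/\lambda_{ns}$. Thus $(C_{st})=\mathrm{diag}(\lambda_s)$.

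Fatou's lemma gives $\int\|\phi\|^q\,dm\le\liminf\beta$, which proves (b). If $\beta\to0$, then $\phi=0$, which proves (c).

*Part (d).* The ratio $Q_1/E(Q_1)$ is a convex combination of the ratios
$$\frac{\mathrm{tr}(\widehat{\boldsymbol\Sigma}_i)}{\mathrm{tr}(\boldsymbol\Sigma_i)}=\frac{\sum_k\|\mathbf X_{ik}-\boldsymbol\mu_i\|^2-n_i\|\overline{\mathbf X}_i-\boldsymbol\mu_i\|^2}{(n_i-1)\,\mathrm{tr}(\boldsymbol\Sigma_i)}.$$
Assumption 1 gives $E\|\mathbf X_{ik}-\boldsymbol\mu_i\|^q\le\gamma p^{q/2}$. By Assumption 2, the variables $\|\mathbf X_{ik}-\boldsymbol\mu_i\|^2/\mathrm{tr}(\boldsymbol\Sigma_i)$, which have mean one, have bounded moments of order $q/2>1$. The subtracted term contributes $1/(n_i-1)$ in mean. So the ratios tend to $1$ in $L^1$, uniformly in $i$. ∎

### B.2 Proof of Theorem 7

*No other limits occur.* For fixed $g$, Assumptions 1 and 2 give
$$\tau^2\ge\frac{2\nu_0^2p}{n^2},\qquad\beta\le C\Big(\frac{\kappa_np}{n^2\tau^2}\Big)^{q/4}.\tag{11}$$
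So $\beta=O(\kappa_n^{q/4})$. Theorem 6 now gives everything except $\sigma>0$ in (ii).

In that case, if $\beta\to0$ along a further subsequence, the limit is (4). Otherwise (11) gives $\tau^2=O(p/n^2)$, and therefore $\sum_s\lambda_{ns}\ge\nu_0p/(n\tau)\ge c\sqrt p$ for some $c>0$. There are at most $gp$ nonzero eigenvalues, each at most $1$. By the Cauchy–Schwarz inequality, $\liminf\sum_{s>K}\lambda_{ns}^2\ge c^2/g$ for every fixed $K$. Hence $\sigma^2\ge2c^2/g$.

*A construction.* Label a smallest sample as the first. Suppose that $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ are iid centered vectors in $\mathbb R^K$, with $2^{K+1}\le p$, such that
$$\sum_{k\ne l}\boldsymbol\zeta_k'\boldsymbol\zeta_l\xrightarrow{\mathcal D}V,\qquad2\,\mathrm{tr}\{(nE\boldsymbol\zeta_1\boldsymbol\zeta_1')^2\}\to v>0.\tag{12}$$
Put $b_n=nE\|\boldsymbol\zeta_1\|^q$. Let $\boldsymbol\epsilon_{ik}$ be independent $N_p(\mathbf 0,\mathbf I)$ vectors, and let $\tau_*\asymp\sqrt p/n$ be the value of $\tau$ for these data. With $\mathbf O$ from Lemma 11 and $\omega_n\ge1$, set
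$$\mathbf X_{1k}=\boldsymbol\epsilon_{1k}+\frac{n\sqrt{\omega_n\tau_*}}{\|\mathbf c_1\|}\,\mathbf O\boldsymbol\zeta_k,\qquad\mathbf X_{ik}=\boldsymbol\epsilon_{ik}\ \ (i>1).$$
Then $H_0$ and Assumption 2 hold. By Lemma 11, Assumption 1 holds provided that
$$b_n(\omega_n^2/\kappa_n)^{q/4}=O(1).\tag{13}$$

The statistic $Q_0/\tau_*$ has three parts.

- The part involving only the $\boldsymbol\epsilon_{ik}$ is a sum of $p$ iid centered Gaussian quadratic forms. It tends to $N(0,1)$ by Lyapunov's theorem.
- The part involving only the $\boldsymbol\zeta_k$ is $\omega_nw_{11}\sum_{k\ne l}\boldsymbol\zeta_k'\boldsymbol\zeta_l$. It is independent of the first.
- The mixed part has variance $O(\omega_n\sqrt{K/p})$. Indeed, the Gaussian part of $\boldsymbol\Omega$ has operator norm at most $\tau_*/\sqrt p$, and the other part has trace $O(\omega_n\tau_*\sqrt K)$.

Consequently $\tau^2\sim\tau_*^2(1+\omega_n^2v)$. If $v=1-\sigma^2$ and $\omega_n=1/\sigma$, then $\widetilde T_g$ converges to $\sigma z_0+V$. If $v=1$ and $\omega_n\to\infty$, it converges to $V$. The $\boldsymbol\epsilon_{ik}$ alone give $N(0,1)$.

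*The laws (4) occur for every $\kappa$.* Take $\boldsymbol\zeta_k\sim N_K\{\mathbf 0,\mathrm{diag}(\lambda_1,\dots,\lambda_K)/n\}$. The left side of (13) is $O\{(K\omega_n)^{q/2}p^{-q/4}\}$. Let $K\to\infty$ slowly. Take $\omega_n=1/\sigma$ if $\sigma>0$, and let $\omega_n\to\infty$ slowly otherwise.

*The laws in (ii) occur.* Call $V=\sum_{s=1}^K(L_s^2-[L_s])$ *elementary* if $K$ and $m$ are finite and $\phi$ is bounded. For such $V$, let
$$\boldsymbol\zeta=n^{-1/2}(G_1,\dots,G_K)'+b\,\phi(\xi)-n^{-1}\int\phi\,dm.$$
Here $|m|$ is the total mass of $m$, and $(G_s)$, $b\sim\mathrm{Bernoulli}(|m|/n)$ and $\xi\sim m/|m|$ are independent. The Poisson limit of the binomial law and the law of large numbers give (12) with $v=\mathrm{Var}(V)$. Also $b_n\to\int\|\phi\|^q\,dm$.

Now suppose that elementary $V_j$ converge in law to $V$, with $\mathrm{Var}(V_j)\to v$. Letting $j$ grow slowly with $n$ gives (12), with $K$ and $b_n$ growing as slowly as we wish. If the integrals $\int\|\phi\|^q\,dm$ are bounded in $j$, then $b_n$ can be kept bounded. In (ii), truncation of $V=\sum_s(L_s^2-[L_s])$ supplies such a sequence, and (13) holds with $\omega_n=1/\sigma$.

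*The laws in (iii) occur.* Since $\kappa_n\to\infty$, (13) allows $b_n$ and $\omega_n$ to diverge slowly. It therefore suffices to find elementary $V_j\xrightarrow{\mathcal D}W$ with $\mathrm{Var}(V_j)\to1$.

A deficit of variance is easily filled. If $N\sim\mathrm{Poisson}(a)$, the elementary variable $(c/a)\{(N-a)^2-N\}$ has variance $2c^2$, and it tends to zero in probability as $a\to0$. So we only need $\limsup\mathrm{Var}(V_j)\le5\,\mathrm{Var}(W)$.

We first simplify $W$ by three approximations, along which both the law and the variance converge.

1. Truncate, so that $m$ and the number of coordinates are finite.
2. Add a new type of point, with mass $R$ and $\phi=0$. An edge from a new point to $\xi$ gets the convolution power $\rho_\xi^{*1/R}$ as its law. An edge between new points gets the convolution power $2/R^2$ of the law of $J$. The number of new points divided by $R$ tends to $1$ as $R\to\infty$. So these edges replace the $Y_j$ and $J$ in the limit, with the same variance.
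3. Replace $\phi$ and $h$ by their averages over fine finite product partitions.

We are left with finitely many types $a$, with masses $m_a>0$, and no $Y$- or $J$-terms. The edges between types $a$ and $b$ have a bounded centered law with variance $v_{ab}$.

For each unordered pair $e=\{a,b\}$, including $a=b$, take an independent symmetric $R\times R$ matrix $\mathbf H_e$. It has zero diagonal and iid entries from that edge law above the diagonal. For such matrices, $\|\mathbf H_e\|_{\rm op}/\sqrt R\to2\sqrt{v_{ab}}$ in probability (Füredi and Komlós 1981).

Give every point an independent uniform label in $\{1,\dots,R\}$ for each $e$. Define a kernel $k_e$ on points of types $a,b$, indexed by their $e$-labels, by
$$\tfrac12(\mathbf H_e+\|\mathbf H_e\|_{\rm op}\mathbf I)\quad\text{if }a=b,\qquad\frac12\begin{pmatrix}t\|\mathbf H_e\|_{\rm op}\mathbf I&\mathbf H_e\\\mathbf H_e&t^{-1}\|\mathbf H_e\|_{\rm op}\mathbf I\end{pmatrix}\quad\text{if }a\ne b,$$
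where $t=\sqrt{m_b/m_a}$. Set $k_e=0$ elsewhere. Each $k_e$ is positive semidefinite on a finite set, so it is a Gram kernel. Hence, for fixed matrices,
$$V_R=\sum_s(L_s^2-[L_s])+\sum_eI_2(k_e)$$
is elementary.

As an integral operator, $k_e$ has norm $O_P(R^{-1/2})$, so its compensators vanish as $R\to\infty$. With probability tending to one, all points have distinct $e$-labels for every $e$. The uncompensated sums then use distinct matrix entries and reproduce the independent edges of $W$. Two independent point configurations use disjoint labels with probability tending to one. So the conditional characteristic function of $V_R$, given the matrices, has vanishing variance and converges in probability to that of $W$.

Given the types, different $k_e$ depend on independent labels and have means $O_P(R^{-1/2})$. The summands of $V_R$ are therefore asymptotically uncorrelated. Finally, $2\|k_e\|^2$ converges in probability to $5m_am_bv_{ab}$ if $a\ne b$, and to $\frac52m_a^2v_{aa}$ if $a=b$. In both cases this is five times the variance of the corresponding edges of $W$. Fixing suitable realizations of the matrices completes the proof. ∎

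### B.3 Proof of Corollary 8

Since $\mathrm{tr}(\boldsymbol\Omega^2)\ge\sum_i\mathrm{tr}(\boldsymbol\Omega_i^2)$, we have for any $g$
$$\beta\le\frac{\gamma p^2\sum_in_i^{-3}}{2\nu_0^2p\sum_in_i^{-2}}=O(p/n).$$
So Theorem 6(b) applies. If $\lambda_{n1}\to0$, every subsequential limit is $N(0,1)$.

Otherwise some limit $W$ has $\lambda_1>0$. We show that $Ee^{tW}=\infty$ for large $t$, so that $W$ is not normal. If $\phi=0$, this follows from the Chi-square term in (4).

If $\phi\ne0$, choose a set $D$ with $0<m(D)<\infty$ on which the average $\bar\phi$ of $\phi$ is nonzero. Let $N$ be the number of points in $D$. Then
$$E(W\mid N)=\|\bar\phi\|^2\{(N-m(D))^2-N\}.$$
Since $N$ is Poisson, Jensen's inequality gives $Ee^{tW}=\infty$ for all $t>0$. ∎

### B.4 Proof of Theorem 9

(a) Neither quantile depends on the means, so assume $H_0$. Work along a subsequence with $\lambda_{ns}\to\lambda_s$ for all $s$. By (11) and Theorem 6(c), $Q_0/\tau_0$ converges to the variable $W$ in (4).

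Let $Q_0^*$ and $Q_0^{**}$ use independent sets of signs. For $a,b>0$, the sum $aQ_0^*+bQ_0^{**}$ is itself a statistic $Q_0$ in dimension $2p$. Its data are the two signed differences, multiplied by $\sqrt a$ and $\sqrt b$ and stacked. They satisfy $H_0$ and Assumptions 1 and 2, with $\kappa=0$. Their matrix $\boldsymbol\Omega$ has the eigenvalues of $a\boldsymbol\Omega$ and $b\boldsymbol\Omega$, up to factors $1+O(1/n)$. By Theorem 6(c),
$$(aQ_0^*+bQ_0^{**})/\tau_0\xrightarrow{\mathcal D}aW+bW',$$
where $W'$ is an independent copy of $W$.

Any joint limit of $(Q_0^*,Q_0^{**})/\tau_0$ thus has the characteristic function of $(W,W')$ on a closed quadrant. Its marginals have exponential moments near zero, so that function is real analytic and the limit is $(W,W')$.

As in Hoeffding (1952), the first two moments of $P(Q_0^*/\tau_0\le x\mid\text{data})$ now converge to $P(W\le x)$ and its square. So the conditional distribution function converges in probability. The distribution function of $W$ is continuous, and it is strictly increasing on its support, which is an interval. Both claims follow.

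(b) We adapt the argument of Bahadur and Savage (1956). Fix $c>0$ and replace the first population in (6) by
$$\boldsymbol\epsilon+a_n(1-nb/c)\mathbf 1,\qquad\boldsymbol\epsilon\sim N_p(\mathbf 0,\mathbf I),\quad b\sim\mathrm{Bernoulli}(c/n),$$
with $\boldsymbol\epsilon$ and $b$ independent. This is a null model satisfying Assumption 2. By (6), $a_n^2=O\{1/(n\sqrt p)\}$. The $q$th moments of the coordinates are therefore $O(1+|a_n|^qn^{q-1})=O(1+\kappa_n^{-q/4})$, so Assumption 1 holds.

With probability tending to $e^{-c}$, all the $b$ vanish, and the data then have the law (6). The upper limit of the power against (6) is thus at most $\alpha e^c$. Let $c\to0$. ∎
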